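\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\def\P{\mathbb{P}}
\def\G{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Hess}{\mathrm{Hess}}
\newcommand{\av}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\title{\textbf{The Worst-Case Impact of the Prior on $\mathbb{S}^1$\\ and Other Closed Manifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the expected Wasserstein distance between the posteriors from a uniform and a von Mises type prior, in the worst case over the law of $n$ i.i.d.\ observations. For a parameter on a closed manifold, we prove that it is at least of order $n^{-1/2}$ in every identifiable model whose log-likelihood has bounded derivatives, and that this order is attained on every such manifold. For circular location models with density $f(x)=e^{g(\cos x)}$, where $g$ is smooth and $g'>0$, it tends to zero if and only if $f(x)f(x+\pi)\le f(0)f(\pi)$ for all $x$. It is then $O(n^{-1/4})$, and this exponent is sharp. The exact orders are $n^{-1/2}$ for the wrapped Cauchy model, $n^{-1/2}\log n$ for the von Mises model and $1$ for the wrapped normal model.
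\end{abstract}

\section{Introduction}

Ley, Reinert and Swan \cite{LRS} proposed to measure the influence of a prior at a fixed sample size by the Wasserstein distance
\[ d_W(\Pi,\Pi')=\sup_{\mathrm{Lip}(h)\le1}\bigg|\int h\,d\Pi-\int h\,d\Pi'\bigg| \]
between the posterior under that prior and the posterior under a flat one. They bounded this distance by Stein's method, and their proposal was developed further in \cite{GL,GLS}. For a normal mean and a prior with Lipschitz log-density, their bound is $O(n^{-1})$ whatever the data may be.

Lewis \cite{Lewis} carried the method over to the circle $\S^1$. In this paper we determine how far his bound on the impact of the prior can be improved, either by a better analysis or by a better model.

\subsection{Motivation and Background}

Example 4.5 of \cite{Lewis} concerns the von Mises model $VM(\theta,\kappa)$ with known $\kappa$. It bounds the distance between the posteriors from the uniform and the $VM(0,\kappa^*)$ priors by
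\begin{equation}\label{eq:lewis}
\frac{2\pi\kappa^*}{\kappa\, n\bar R},
\end{equation}
where $\bar R$ is the mean resultant length of the sample. This is read there as a rate of $n^{-1}$, and it is suggested that a finer calculation would give a better order, by comparison with $n^{-3/2}$ on the line. For a typical fixed law of the data, $n^{-1}$ is already exact; see the remark after Theorem \ref{thm:vm}. The more substantial issue is the factor $1/\bar R$, which has no counterpart in the normal model. What can be guaranteed when nothing is known about the source of the data?

Let the parameter space $\Theta\subset\R^N$ be a closed manifold, and fix a model and $\kappa^*>0$. Write $\Pi_n$ and $\Pi_n^v$ for the posteriors from the uniform prior and from the prior proportional to $e^{v\cdot\theta}$. On $\S^1$ the latter prior is von Mises. We study
\[ W_n:=\sup_Q\ \sup_{|v|=\kappa^*}\ \E_Q\big[d_W(\Pi_n,\Pi_n^v)\big], \]
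where the $n$ observations are i.i.d.\ from $Q$, and $Q$ need not belong to the model.

The bounds of \cite{LRS,GL,Lewis} are stated for a given data set. The asymptotic theory of misspecified posteriors, as in \cite{KvdV}, fixes $Q$. It has been known since Berk \cite{Berk} that the posterior may fail to settle at a point when the Kullback--Leibler projection of $Q$ is not unique; see \cite{Mildner} for a recent account, and \cite{HH} for the related non-uniqueness of intrinsic means on $\S^1$. To estimate $W_n$ we must control such laws, and all laws near them, uniformly. We know of no earlier determination of its order for a circular model, nor of a lower bound on it that is valid across models.

\subsection{Main Results}

We call a model \emph{regular} if it is identifiable and the derivatives of its log-likelihood are bounded (Definition \ref{def:regular}). Our first result is that no such model restores the uniform rate $n^{-1}$.

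\medskip\noindent\textbf{Theorems \ref{thm:lower} and \ref{thm:attain}.}
\textit{Let $\Theta$ be a connected closed manifold of positive dimension. Every regular model on $\Theta$ satisfies $W_n\ge cn^{-1/2}$ for large $n$, and some regular model on $\Theta$ satisfies $W_n\le Cn^{-1/2}$.}
\medskip

On the circle, the likelihood of two antipodal observations decides whether $W_n$ tends to zero at all.

\medskip\noindent\textbf{Theorem \ref{thm:circle}.}
\textit{Consider the location model $f(x-\theta)$ on $\S^1$, where $f(x)=e^{g(\cos x)}$, $g\in C^\infty[-1,1]$ and $g'>0$.
\begin{enumerate}[a)]
\item If $f(x)f(x+\pi)>f(0)f(\pi)$ for some $x$, then $W_n\asymp1$.
\item If $f(x)f(x+\pi)\le f(0)f(\pi)$ for all $x$, then $cn^{-1/2}\le W_n\le Cn^{-1/4}$.
\item If $f(x)f(x+\pi)\le f(0)f(\pi)e^{-c_0\sin^2x}$ for all $x$ and some $c_0>0$, then $W_n\asymp n^{-1/2}$.
\end{enumerate}}

Example \ref{ex:quarter} attains $n^{-1/4}$. The wrapped normal model falls under a) and the wrapped Cauchy model under c). The von Mises model lies on the boundary between the two, and for it we find the leading constant.

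\medskip\noindent\textbf{Theorem \ref{thm:vm}.}
\textit{For the model $VM(\theta,\kappa)$ with $\kappa>0$ fixed,}
\[ W_n=\frac{\kappa^*}{\kappa}\cdot\frac{\log n+O(\sqrt{\log n})}{\sqrt{2\pi n}}. \]

Thus the wrapped normal and von Mises likelihoods, which are often used in place of one another, behave quite differently in the worst case.

The lower bound combines a topological obstruction with the $L^1$ Poincar\'e inequality on the discrete cube \cite{BELP}. The obstruction is of the kind known from the theory of continuous means \cite{Eckmann}. Topology and isoperimetry have also been used to limit the stability of learning algorithms \cite{CMY,HIKLY}. The upper bounds start from the exchangeable pair that resamples one observation. The identity behind this step is a form of the replace-one formula for the generalisation error \cite{BE}, and of its expression for Gibbs measures as a symmetrised Kullback--Leibler information \cite{ABTRW}. We use it in the opposite direction, to bound the spread of the posterior.

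\medskip
\textbf{Notation and conventions.} Throughout, $\Theta$ is a compact connected smooth submanifold of $\R^N$ without boundary, of dimension $d\ge1$. Lipschitz constants and $d_W$ refer to its geodesic distance $\rho$, which is comparable to the Euclidean distance $|\theta-\theta'|$. Points of $\S^1$ are written as angles or as unit vectors. We put $Q\psi=\int\psi\,dQ$, and $\av{\cdot}$ denotes integration over independent draws $\theta,\theta'$ from $\Pi_n$. Constants $c,C>0$ may depend on the model and on $\kappa^*$, but never on $n$ or $Q$. All bounds are asserted for $n\ge n_0$, where $n_0$ has the same dependence.

\section{The Posterior Variance}

In this section we reduce the problem to a question about the variance of $\Pi_n$, and collect some standard estimates.

\begin{definition}\label{def:regular}
A model $(P_\theta)_{\theta\in\Theta}$ on a measurable space is \emph{regular} if the $P_\theta$ are distinct and have densities $e^{\ell(x,\theta)}$, where $\ell$ is smooth in $\theta$ and its $\theta$-derivatives of each order $k\ge1$ are bounded uniformly in $(x,\theta)$.
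\end{definition}

Taking one member of the model as the reference measure if necessary, we may assume that $\ell$ is bounded. The density of $\Pi_n$ is proportional to $e^H$, where $H(\theta)=\sum_{i=1}^n\ell(X_i,\theta)$. For a probability measure $\Pi$ on $\Theta$, let
\[ V(\Pi)=\frac12\iint|\theta-\theta'|^2\,d\Pi(\theta)\,d\Pi(\theta'),\qquad V_n=V(\Pi_n), \]
and let $\Pi[u]$ be the probability measure proportional to $e^u\Pi$. The next lemma is a variant of \cite[Corollary 3.5]{LRS}.

\begin{lemma}\label{lem:tilt}
If $u$ is $L$-Lipschitz, then $d_W(\Pi,\Pi[u])\le C_LV(\Pi)$. Moreover, for every $Q$,
\[ c\,\E_QV_n\le\sup_{|v|=\kappa^*}\E_Q\,d_W(\Pi_n,\Pi_n^v)\le C\,\E_QV_n. \]
\end{lemma}
\begin{proof}
We may assume that $|u|\le L\,\mathrm{diam}\,\Theta$. Both upper bounds follow from
\[ \Pi[u]h-\Pi h=\frac1{2\Pi e^u}\iint\big(h(\theta)-h(\theta')\big)\big(e^{u(\theta)}-e^{u(\theta')}\big)\,d\Pi(\theta)\,d\Pi(\theta'). \]
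For the coordinate function $h=\theta_j$ and $u=\kappa^*\theta_j$, the right hand side is at least $c\Var_\Pi(\theta_j)$. Summing over $j\le N$ gives the lower bound.
\end{proof}

In particular, our upper bounds on $\E_QV_n$ apply to any prior with a Lipschitz log-density. Given $Q$, define
\[ G(\theta)=Q\ell(\cdot,\theta),\qquad\delta(\theta)=\max G-G(\theta). \]

\begin{lemma}\label{lem:basic}
The following hold in a regular model.
\begin{enumerate}[i)]
\item For every sample, $\av{\max H-H}\le C\log n$.
\item Let the $X_i$ be independent with arbitrary laws, and put $Z=H-\E H$ and $s=d+3$. For any fixed points $x_1,\dots,x_n$,
\[ \E\|Z\|_{C^2}^2\le C\sum_{i=1}^n\E\|\ell(X_i,\cdot)-\ell(x_i,\cdot)\|_{C^s}^2\le Cn. \]
\item For every $Q$, $\E_Q\av\delta\le Cn^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $H$ is $Cn$-Lipschitz, $\int e^{H-\max H}d\theta\ge cn^{-d}$. Hence $\Pi_n(\max H-H>t)\le Cn^de^{-t}$, which gives i).

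The $L^2$ Sobolev norm of order $s$ dominates the $C^2$ norm and is dominated by the $C^s$ norm. It is a Hilbert norm, so variances of independent summands add, and the mean minimises the expected squared distance. This gives ii).

Finally, $n\delta\le\max H-H+2\|Z\|_\infty$, so iii) follows from i) and ii).
\end{proof}

\section{The Lower Bound}

Let $F=\av\theta\in\R^N$ be the extrinsic posterior mean. We first show that $F$ is nearly deterministic if $\E V_n$ is much smaller than $n^{-1/2}$. We then show that the topology of $\Theta$ prevents this from happening for every $Q$.

We use the inequality of Ben Efraim and Lust-Piquard \cite{BELP}. If $\omega$ is uniform on $\{-1,1\}^n$ and $\omega^{(i)}$ is obtained by changing its $i$th sign, then every real function $\Phi$ satisfies
\begin{equation}\label{eq:cube}
\E|\Phi-\E\Phi|\le\frac\pi2\,\E\bigg(\sum_{i=1}^n\Big(\frac{\Phi(\omega)-\Phi(\omega^{(i)})}2\Big)^2\bigg)^{1/2}.
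\end{equation}

\begin{lemma}\label{lem:L1}
In a regular model, $\E_Q|F-\E_QF|\le C\sqrt n\,\E_QV_n$ for every $Q$.
\end{lemma}
\begin{proof}
Let $X,X'$ be independent samples from $Q$. Let $X^\omega$ have $i$th entry $X_i$ if $\omega_i=1$ and $X_i'$ otherwise, and put $\Phi(\omega)=F_j(X^\omega)$. The pair $(X^\omega,X^{-\omega})$ has the same law as $(X,X')$, so
\[ \E|F_j-\E F_j|\le\E|\Phi(\omega)-\Phi(-\omega)|\le2\,\E|\Phi-\E_\omega\Phi|. \]
Changing one observation turns $\Pi_n$ into $\Pi_n[u]$ with $\mathrm{Lip}(u)\le C$. Lemma \ref{lem:tilt} therefore gives $|\Phi(\omega)-\Phi(\omega^{(i)})|\le CV_n(X^\omega)$ for every $i$. Apply \eqref{eq:cube} conditionally on $X,X'$ and sum over $j$.
\end{proof}

\begin{theorem}\label{thm:lower}
Every regular model on $\Theta$ satisfies $W_n\ge cn^{-1/2}$. This remains true if $Q$ is restricted to mixtures of two members of the model.
\end{theorem}
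\begin{proof}
Choose $r>0$ such that the nearest point projection onto $\Theta$ is defined and continuous on $\Theta_r=\{z:\mathrm{dist}(z,\Theta)<r\}$. Fix $\theta_0\in\Theta$ and set
\[ m(\theta,t)=\E_{(1-t)P_\theta+tP_{\theta_0}}[F],\qquad(\theta,t)\in\Theta\times[0,1]. \]
This map is continuous, since $\theta\mapsto P_\theta$ is continuous in total variation. Also, $m(\cdot,1)$ is constant.

When $Q=P_\theta$, we have $\delta(\theta')=\mathrm{KL}(P_\theta\|P_{\theta'})$. This is jointly continuous, and positive for $\theta\ne\theta'$. By compactness and Lemma \ref{lem:basic} iii), $\sup_\theta|m(\theta,0)-\theta|<r$ for large $n$. Hence $m(\cdot,0)$ is homotopic in $\Theta_r$ to the inclusion, along line segments.

If $m$ took all its values in $\Theta_r$, projection would give a homotopy from the identity of $\Theta$ to a constant. This is impossible because $H_d(\Theta;\mathbb Z/2)\ne0$. So some mixture $Q$ satisfies
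\[ r\le\mathrm{dist}(\E_QF,\Theta)\le\E_Q|F-\E_QF|+\E_Q\,\mathrm{dist}(F,\Theta)\le C\sqrt n\,\E_QV_n+(\E_QV_n)^{1/2}. \]
Here we used Lemma \ref{lem:L1} and $\mathrm{dist}(F,\Theta)^2\le\av{|\theta-F|^2}=V_n$. It follows that $\E_QV_n\ge cn^{-1/2}$, and Lemma \ref{lem:tilt} completes the proof.
\end{proof}

\begin{remark}
The conclusion fails on an interval. In the Bernoulli model with log-odds $\theta\in[-1,1]$ we have $H''\le-cn$. The Brascamp--Lieb variance inequality then gives $V_n\le C/n$ for every sample.
\end{remark}

\section{Bounding the Posterior Variance}

We now prove an inequality that holds uniformly in $Q$, with no assumption on the maximisers of $G$. For a pair of parameters $\theta,\theta'$, put
\[ \Delta(x)=\ell(x,\theta)-\ell(x,\theta'),\qquad D=D_Q(\theta,\theta')=Q\Delta^2+\delta(\theta)+\delta(\theta'). \]

\subsection{The Exchangeable Pair}

\begin{lemma}\label{lem:pair}
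In a regular model, let the $X_i$ be independent with laws $Q_i$, and let $Z=H-\E H$. Then
\[ \sum_{i=1}^n\E\av{\Var_{Q_i}\Delta}\le C\,\E\|Z\|_\infty. \]
\end{lemma}
\begin{proof}
Let $X_i'$ be an independent copy of $X_i$, and let $u=\ell(X_i',\cdot)-\ell(X_i,\cdot)$. Exchanging $X_i$ and $X_i'$ replaces $(\Pi_n,u)$ by $(\Pi_n[u],-u)$. Therefore
\[ \E\av{\ell(X_i,\cdot)-Q_i\ell}=-\E\,\Pi_nu=\frac12\E\big[\Pi_n[u]u-\Pi_nu\big]=\frac12\E\int_0^1\Var_{\Pi_n[tu]}(u)\,dt. \]
Since $u$ is bounded, the integrand is at least
\[ c\Var_{\Pi_n}(u)=\frac c2\big\langle(\Delta(X_i')-\Delta(X_i))^2\big\rangle. \]
As $\Pi_n$ does not depend on $X_i'$, averaging over $X_i'$ gives at least $\frac c2\av{\Var_{Q_i}\Delta}$. Summing over $i$, the left hand sides add up to $\E\av Z\le\E\|Z\|_\infty$.
\end{proof}

\begin{proposition}\label{prop:D}
In a regular model, $\E_Q\av D\le Cn^{-1/2}$ for every $Q$.
\end{proposition}
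\begin{proof}
Lemmas \ref{lem:pair} and \ref{lem:basic} ii) give $\E\av{\Var_Q\Delta}\le Cn^{-1/2}$. Furthermore $(Q\Delta)^2=(\delta(\theta)-\delta(\theta'))^2\le C(\delta(\theta)+\delta(\theta'))$. Now apply Lemma \ref{lem:basic} iii).
\end{proof}

\subsection{Models that Attain the Lower Bound}

\begin{theorem}\label{thm:attain}
There is a regular model on $\Theta$, with sample space $\{0,\dots,N\}$, for which $W_n\le Cn^{-1/2}$.
\end{theorem}
\begin{proof}
Consider polynomial maps $p=(p_0,\dots,p_N)$ on $\R^N$ of degree at most three with $\sum_jp_j=1$. Let $\mathcal P$ be the set of those that embed $\Theta$ in the open simplex. It is open, and it contains an affine map. Each $p\in\mathcal P$ defines a regular model $P_\theta\{j\}=p_j(\theta)$. A law $Q$ is now a probability vector $q$, and $G=\sum_jq_j\log p_j$.

We claim that, for almost every $p$, neither of the following systems has a solution. In both, $J$ is the support of $q$.
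\begin{enumerate}[(I)]
\item $\theta\ne\theta'$; \ $p_j(\theta)=p_j(\theta')$ for $j\in J$; \ $dG(\theta)=0$; \ $dG(\theta')=0$.
\item $\tau$ is a unit tangent vector at $\theta$; \ $dp_j(\tau)=0$ for $j\in J$; \ $dG|_{\tau^\perp}=0$; \ $\Hess\,G(\tau,\cdot)=0$.
\end{enumerate}
If $J=\{0,\dots,N\}$, this holds because $p$ is an embedding. Fix any other $J$, so that the $p_j$ with $j\in J$ can be varied freely. Cubic polynomials realise arbitrary $1$-jets at two distinct points, and arbitrary $2$-jets at one point. Each system is triangular in these jets, so its derivative with respect to $p$ is onto. System (I) has $|J|+2d$ equations, while $(q,\theta,\theta')$ has $|J|+2d-1$ degrees of freedom. System (II) has $|J|+2d-1$ equations, while $(q,\theta,\tau)$ has $|J|+2d-2$. With $p$ included among the unknowns, each solution set is thus a manifold of dimension $\dim\mathcal P-1$. Its projection to $\mathcal P$ is a null set, which proves the claim.

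Fix such a $p$. By Proposition \ref{prop:D} and Lemma \ref{lem:tilt}, it suffices to show that $\rho(\theta,\theta')^2\le CD_q(\theta,\theta')$ for all $q,\theta,\theta'$. If not, there are $(q^k,\theta_k,\theta_k')\to(q,\theta,\theta')$ with $\rho_k=\rho(\theta_k,\theta_k')>0$ and $D_{q^k}(\theta_k,\theta_k')/\rho_k^2\to0$. Then $D_q(\theta,\theta')=0$, so both limit points maximise $G$. If they are distinct, they solve (I).

If they coincide, let $m_k$ be the midpoint of the minimising geodesic from $\theta_k$ to $\theta_k'$. Along a subsequence, its unit tangent at $m_k$ converges to some $\tau$. Dividing $Q\Delta^2$ by $\rho_k^2$ shows that $dp_j(\tau)=0$ for $j\in J$. Writing $G_k$ for the function $G$ of $q^k$, we also have
\[ D_{q^k}(\theta_k,\theta_k')\ge2G_k(m_k)-G_k(\theta_k)-G_k(\theta_k')=-\frac{\rho_k^2}4\big(\Hess\,G(\tau,\tau)+o(1)\big). \]
Hence $\Hess\,G(\tau,\tau)\ge0$. The Hessian at a maximum is negative semidefinite, so $\Hess\,G(\tau,\cdot)=0$. This solves (II), a contradiction.
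\end{proof}

\section{Location Models on $\S^1$}

From now on the model is $f(x-\theta)$ on $\S^1$, with
\begin{equation}\label{eq:class}
\ell(x):=\log f(x)=g(\cos x),\qquad g\in C^\infty[-1,1],\quad g'>0.
\end{equation}
Such a model is regular. By rotation invariance, the prior in $W_n$ may be fixed as $VM(0,\kappa^*)$. The posteriors depend continuously on the sample, so $W_n$ is also unchanged if $Q$ is required to have a smooth positive density.

We split $\ell=A+B$, where
\[ A(x)=\tfrac12\big(\ell(x)+\ell(x+\pi)\big),\qquad B(x)=\tfrac12\big(\ell(x)-\ell(x+\pi)\big). \]
The inequality $f(x)f(x+\pi)\le f(0)f(\pi)$ reads $A(x)\le A(0)$. Since $B$ is an odd function of $\cos x$ with positive derivative, we have $B(0)>0$ and
\begin{equation}\label{eq:B}
cx^2\le B(0)-B(x)\le Cx^2,\qquad|x|\le\pi.
\end{equation}
We write an unordered pair of parameters as $\theta=b+a$, $\theta'=b-a$ with $a\in[0,\pi/2]$. Then $V_n=2\av{\sin^2a}\le1$.

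\subsection{Main Theorem}

\begin{lemma}\label{lem:geom}
We have $\Delta(x)=2\sin a\,\sin(x-b)\,w(x)$, where $c\le w\le C$ and $|w'|\le C$ uniformly in $a,b$. In particular,
\begin{equation}\label{eq:sin}
\sin^2a\;Q\sin^2(\cdot-b)\le CD.
\end{equation}
If $A\le A(0)$, then also
\begin{equation}\label{eq:AB}
A(0)-A(a)+\sin^2a\;|QB(\cdot-b)|\le CD.
\end{equation}
\end{lemma}
\begin{proof}
We have $\cos(x-\theta)-\cos(x-\theta')=2\sin a\sin(x-b)$. The first claim follows on taking $w(x)$ to be the average of $g'$ between these two cosines.

For the second, put $\beta=B(a)/B(0)\in[0,1]$, so that $1-\beta\asymp a^2$ by \eqref{eq:B}. Let
\[ K(z)=A(z)+\beta B(z)-\tfrac12\big(\ell(z-a)+\ell(z+a)\big). \]
This is a second difference of $\ell$ minus $(1-\beta)B$, so $|K''|\le Ca^2$. It is even about both $0$ and $\pi$, and $K(0)=K(\pi)=A(0)-A(a)$. Hence
\[ K(z)\ge A(0)-A(a)-Ca^2\sin^2z. \]
Now $\max G\ge\max\{G(b),G(b+\pi)\}=QA(\cdot-b)+|QB(\cdot-b)|$, and therefore
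\[ \tfrac12\big(\delta(\theta)+\delta(\theta')\big)\ge QK(\cdot-b)+(1-\beta)\,|QB(\cdot-b)|. \]
The last two displays and \eqref{eq:sin} give \eqref{eq:AB}.
\end{proof}

\begin{theorem}\label{thm:circle}
Let $f$ satisfy \eqref{eq:class}.
\begin{enumerate}[a)]
\item If $f(x)f(x+\pi)>f(0)f(\pi)$ for some $x$, then $W_n\asymp1$.
\item If $f(x)f(x+\pi)\le f(0)f(\pi)$ for all $x$, then $cn^{-1/2}\le W_n\le Cn^{-1/4}$.
\item If $f(x)f(x+\pi)\le f(0)f(\pi)e^{-c_0\sin^2x}$ for all $x$ and some $c_0>0$, then $W_n\asymp n^{-1/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:tilt} we may work with $\E_QV_n$. The lower bounds in b) and c) are Theorem \ref{thm:lower}.

For a), let $Q$ be uniform on $\{0,\pi\}$. Every posterior is even, so $V_n\ge\av{\sin^2\theta}$. Here $G=A$, so $\delta\ge c$ on a neighbourhood of $\{0,\pi\}$. By Lemma \ref{lem:basic} iii), the expected posterior mass of this neighbourhood tends to zero. Thus $\E V_n\ge c$.

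For c), inequality \eqref{eq:AB} gives $\sin^2a\le CD$, and Proposition \ref{prop:D} applies.

It remains to prove the upper bound in b). We reduce to laws with two nearly antipodal clusters. We then give one bound that improves with the spread of the clusters, and another for tight clusters.

\smallskip\emph{Step 1: two clusters.} Let $\varepsilon>0$ be a small constant depending only on $f$. If $Q\sin^2(\cdot-b)+|QB(\cdot-b)|\ge\varepsilon$ for all $b$, then Lemma \ref{lem:geom} and Proposition \ref{prop:D} give $\E V_n\le Cn^{-1/2}$. Otherwise, rotate so that this inequality fails at $b=0$. The only law with $Q\sin^2=QB=0$ is uniform on $\{0,\pi\}$. By compactness, we may choose $\varepsilon$ so that $Q$ lies in any prescribed weak neighbourhood of that law.

Let $Q_+$ and $Q_-$ be $Q$ conditioned on $\cos x>0$ and on $\cos x\le0$, and let $\mu_\pm$ be their mean angles. Their weights in $Q$ lie in $[\frac13,\frac23]$, and their mean resultant lengths are at least $\frac12$. After a small rotation and possibly a reflection,
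\[ \mu_+=y,\qquad\mu_-=\pi-y,\qquad0\le y\le\pi/6, \]
and $Q_+$, $Q_-$ are supported within distance $2\pi/3$ of $0$, $\pi$ respectively.

Label each observation by the cluster it comes from, and let $\G$ be the $\sigma$-field of the labels. Let $n_\pm$ be the cluster sizes and $S=n_+-n_-$. Standard binomial estimates give
\begin{equation}\label{eq:binom}
\sup_k\P(S=k)\le Cn^{-1/2},\qquad\P(|S|>n/2)\le C/n.
\end{equation}
Put
\[ \lambda^2=\sum_\pm Q_\pm\big(1-\cos(\cdot-\mu_\pm)\big),\qquad M=\lambda\sqrt n,\qquad Z=H-\E[H\mid\G]. \]
Given $\G$, the observations are independent with laws $Q_\pm$. Lemma \ref{lem:basic} ii), with $x_i=\mu_\pm$, yields
\begin{equation}\label{eq:Z}
\E\big[\|Z\|_{C^2}^2\bigm|\G\big]\le CM^2.
\end{equation}

\smallskip\emph{Step 2: spread within the clusters.} We show that
\begin{equation}\label{eq:spread}
\E[V_n\mid\G]\le C\,\E[\av D\mid\G]+\frac C{1+M}\qquad\text{on }\{|S|\le n/2\}.
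\end{equation}
We may assume that $M\ge1$. Let $\varphi(x)=\sin(x-b)w(x)$, so that $\Delta=2\varphi\sin a$. There is a constant $\eta_0\in(0,\pi/8)$ such that $|\varphi'|\ge c$ within distance $2\eta_0$ of $\{b,b+\pi\}$. Let $\eta$ be a much smaller constant, fixed before $\varepsilon$.

Suppose that $b$ is within $\eta$ of $\{0,\pi\}$. Then
\[ |\varphi(x)-\varphi(x')|\ge c|x-x'|\qquad\text{for }|x|\le2\pi/3,\ |x'|\le\eta. \]
For $|x|\le\eta_0$ this is the mean value theorem. For the other $x$ it follows from $|\varphi(x)|\ge c\eta_0$ and $|\varphi(x')|\le C\eta$. We may assume that $Q_+[-\eta,\eta]\ge\frac12$. Since $\mu_+$ minimises $x'\mapsto Q_+(1-\cos(\cdot-x'))$,
\[ \Var_{Q_+}\varphi\ge c\int_{|x'|\le\eta}Q_+\big(1-\cos(\cdot-x')\big)\,dQ_+(x')\ge c\,Q_+\big(1-\cos(\cdot-\mu_+)\big). \]
The same argument applies to $Q_-$.

If $b$ is not within $\eta$ of $\{0,\pi\}$, then $Q\sin^2(\cdot-b)\ge c$, and \eqref{eq:sin} applies. In both cases,
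\[ \sin^2a\le CD+C\lambda^{-2}\big(\Var_{Q_+}\Delta+\Var_{Q_-}\Delta\big). \]
On $\{|S|\le n/2\}$ we have $n_\pm\ge n/4$. By Lemma \ref{lem:pair} applied given $\G$, and by \eqref{eq:Z}, the last term contributes at most $CM/(n\lambda^2)=C/M$. This proves \eqref{eq:spread}.

If $M\ge n^{1/4}$, the result follows from \eqref{eq:binom}, \eqref{eq:spread} and Proposition \ref{prop:D}. From now on, let $M<n^{1/4}$.

\smallskip\emph{Step 3: reduction to a half circle.} We have $|\cos(x-\theta)-\cos(x-\theta')|\le C|\Delta(x)|$. Averaging the difference of cosines under $Q_\pm$ gives
\[ |\cos(\mu_\pm-\theta)-\cos(\mu_\pm-\theta')|\le C\sqrt D. \]
As $\cos(\mu_+-\theta)-\cos(\mu_--\theta)=2\cos y\cos\theta$, it follows that $|\cos\theta-\cos\theta'|\le C\sqrt D$. Hence also $|\sin^2\theta-\sin^2\theta'|\le C\sqrt D$.

Let $\Gamma$ be either $[0,\pi]$ or $[-\pi,0]$. If neither point lies in $\Gamma$, their sines have the same sign, so $(\sin\theta-\sin\theta')^2\le|\sin^2\theta-\sin^2\theta'|$. If $\theta\in\Gamma$, then $(\sin\theta-\sin\theta')^2\le4\sin^2\theta+C\sqrt D$, and likewise for $\theta'$. Therefore
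\begin{equation}\label{eq:U}
V_n\le C\av{\sqrt D}+CU,\qquad U:=\min_\Gamma\av{\sin^2\theta\;1_\Gamma(\theta)}.
\end{equation}
By Proposition \ref{prop:D}, $\E\av{\sqrt D}\le Cn^{-1/4}$.

\smallskip\emph{Step 4: tight clusters.} Put $T=(1+M)n^{1/4}$ and write
\[ H(\theta)=n_+\ell(\mu_+-\theta)+n_-\ell(\mu_--\theta)+\xi(\theta). \]
Every $\psi\in C^2(\S^1)$ satisfies
\[ |\psi(x)-\psi(\mu)-\psi'(\mu)\sin(x-\mu)|\le C\|\psi\|_{C^2}\big(1-\cos(x-\mu)\big). \]
Apply this to translates of $\ell,\ell',\ell''$, and use $Q_\pm\sin(\cdot-\mu_\pm)=0$. We obtain $\|\E[\xi\mid\G]\|_{C^2}\le CM^2\le CT$. Since $\xi-\E[\xi\mid\G]=Z$, Markov's inequality and \eqref{eq:Z} give a constant $C_1$ such that the event $\Omega=\{\|\xi\|_{C^2}\le C_1T\}$ has $\P(\Omega^c)\le Cn^{-1/2}$.

Suppose first that $ny\ge C_2T$, where $C_2$ is a large constant. For $\theta\in[0,\pi]$ we have $\cos(\mu_\pm-\theta)-\cos(\mu_\pm+\theta)=2\sin y\sin\theta$ and $\rho(\theta,-\theta)\le\pi\sin\theta$. So on $\Omega$,
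\[ H(\theta)-H(-\theta)\ge(cny-\pi C_1T)\sin\theta\ge T\sin\theta. \]
Taking $\Gamma=[-\pi,0]$ gives $U\le\sup_{t\ge0}t^2e^{-Tt}\le T^{-2}\le n^{-1/2}$ on $\Omega$, and \eqref{eq:U} finishes this case.

Suppose now that $ny<C_2T$. Replacing $y$ by $0$, we can write $H=nA+SB+\tilde\xi$, where $\|\tilde\xi\|_{C^2}\le C_3T$ on $\Omega$. Let $C_4$ be a large constant. On $\Omega\cap\{S\ge C_4T\}$, choose $\Gamma$ so that $\tilde\xi'(0)\theta\le0$ for $\theta\in\Gamma$. By $A\le A(0)$ and \eqref{eq:B},
\[ H(0)-H(\theta)\ge cS\theta^2-\tfrac12C_3T\theta^2\ge\tfrac c2S\theta^2,\qquad\theta\in\Gamma. \]
Lemma \ref{lem:basic} i) then gives $U\le C(\log n)/|S|$. The same bound holds on $\Omega\cap\{S\le-C_4T\}$, by expanding about $\pi$. By \eqref{eq:binom} and \eqref{eq:U},
\[ \E\big[V_n;\,|S|\ge C_4T\big]\le Cn^{-1/4}+Cn^{-1/2}\log^2n. \]
The complementary event belongs to $\G$ and has probability at most $CT/\sqrt n$. By \eqref{eq:spread},
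\[ \E\big[V_n;\,|S|<C_4T\big]\le Cn^{-1/2}+\frac{CT}{\sqrt n\,(1+M)}\le Cn^{-1/4}. \qedhere \]
\end{proof}

\subsection{Applications of Theorem \ref{thm:circle}}

We begin with three of the distributions that appear in \cite{Lewis}.

\begin{example}
The wrapped Cauchy density is proportional to $(\cosh\gamma-\cos x)^{-1}$, with $\gamma>0$. It satisfies \eqref{eq:class}, and
\[ \frac{f(x)f(x+\pi)}{f(0)f(\pi)}=\Big(1+\frac{\sin^2x}{\sinh^2\gamma}\Big)^{-1}. \]
Part c) gives $W_n\asymp n^{-1/2}$. This model therefore has the best order among all regular models with a circular parameter.
\end{example}

\begin{example}
By the Jacobi triple product, used in the same form in \cite{Lewis}, the wrapped normal density is proportional to $\prod_{k\ge1}(1+c_k^{-1}\cos x)$, where $c_k=\cosh(\sigma^2(k-\frac12))>1$. It satisfies \eqref{eq:class}, and
\[ f(x)f(x+\pi)\propto\prod_{k\ge1}\big(1-c_k^{-2}\cos^2x\big) \]
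is larger at $\pi/2$ than at $0$. Hence $W_n\asymp1$ for every $\sigma>0$. The same calculation with a single factor gives $W_n\asymp1$ for the cardioid densities proportional to $1+t\cos x$, $0<t<1$.
\end{example}

The next example shows that the upper bound in part b) cannot be improved.

\begin{example}\label{ex:quarter}
Let $f(x)\propto\exp(\cos x+\frac14\cos3x)$. Then $g'(t)=3t^2+\frac14>0$ and $A$ is constant, so $W_n\le Cn^{-1/4}$. We prove the reverse inequality.

Let $Q$ give mass $n^{-1/2}$ to each of $\pm2\pi/3$, and divide the rest equally between $0$ and $\pi$. With probability tending to $\frac12$, the number of observations at $\pm2\pi/3$ is an even number $2m\in[\sqrt n,3\sqrt n]$. Given this number, they split equally between the two points with probability at least $cn^{-1/4}$. Independently, the count at $0$ minus the count at $\pi$, say $S$, lies in $[0,m/2]$ with probability at least $c$.

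On this event, up to an additive constant,
\[ H(\theta)=(S-m)\cos\theta+\tfrac14(S+2m)\cos3\theta. \]
This function is even and $3m$-Lipschitz, and
\[ H(2\pi/3)-H(0)=\tfrac32(m-S)\ge\tfrac m2,\qquad H(2\pi/3)-H(\pi)=\tfrac m2+S\ge\tfrac m2. \]
So $\max H-H\ge m/4$ within distance $\frac1{12}$ of $\{0,\pi\}$. By Lemma \ref{lem:basic} i), that set has posterior mass $O(n^{-1/2}\log n)$. Thus $V_n\ge\av{\sin^2\theta}\ge c$ with probability at least $cn^{-1/4}$, and $W_n\asymp n^{-1/4}$.
\end{example}

Finally, we return to the model of \eqref{eq:lewis}, for which $A$ is also constant.

\begin{theorem}\label{thm:vm}
For the model $VM(\theta,\kappa)$ with $\kappa>0$ fixed,
\[ W_n=\frac{\kappa^*}{\kappa}\cdot\frac{\log n+O(\sqrt{\log n})}{\sqrt{2\pi n}}. \]
\end{theorem}
\begin{proof}
For $z\in\R^2$, let $\nu_z$ be the law on $\S^1$ with density proportional to $e^{z\cdot\theta}$. Regard the observations as unit vectors, and put $R=|\sum_iX_i|$. The two posteriors are $\nu_z$ and $\nu_{z+v}$ with $z=\kappa\sum_iX_i$. Laplace's method gives
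\begin{equation}\label{eq:laplace}
\int\rho(\theta,z/|z|)^2\,d\nu_z(\theta)=|z|^{-1}+O(|z|^{-2}).
\end{equation}
Let $v_\perp$ be the component of $v$ orthogonal to $z\ne0$. We claim that
\begin{equation}\label{eq:two}
\frac{|v_\perp|}{|z|}-\frac C{|z|^2}\le d_W(\nu_z,\nu_{z+v})\le\frac{\kappa^*}{|z|}+\frac C{|z|^2}.
\end{equation}
It suffices to consider large $|z|$. The derivative of $t\mapsto\nu_{z+tv}h$ is the covariance of $h$ and $v\cdot\theta$ under $\nu_{z+tv}$. The integral in \eqref{eq:laplace} bounds the variance of any $1$-Lipschitz function, so the upper bound follows from the Cauchy--Schwarz inequality. For the lower bound, test against $h(\theta)=u\cdot\theta$, where $u$ is a unit vector orthogonal to $z$. Then $\nu_zh=0$, while by \eqref{eq:laplace} the mean of $\nu_{z+v}$ is $(1+O(|z|^{-1}))(z+v)/|z+v|$.

\smallskip\emph{Lower bound.} Let $Q$ be uniform on the two unit vectors orthogonal to $v$. Then $|v_\perp|=\kappa^*$ and $R=|S|$, where $S$ is a sum of $n$ independent signs. For $|k|\le\sqrt n$ with the parity of $n$, Stirling's formula gives
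\[ \P(S=k)=\sqrt{\frac2{\pi n}}\Big(1+O\Big(\frac{1+k^2}n\Big)\Big). \]
The sum of $1/|k|$ over these $k\ne0$ is $\frac12\log n+O(1)$. Hence
\[ \E[R^{-1};R>0]=\frac{\log n+O(1)}{\sqrt{2\pi n}},\qquad\E[R^{-2};R>0]=O(n^{-1/2}), \]
and \eqref{eq:two} gives the lower bound.

\smallskip\emph{Upper bound.} By \eqref{eq:two} and $d_W\le\pi$,
\begin{equation}\label{eq:min}
d_W(\Pi_n,\Pi_n^v)\le\frac{\kappa^*}\kappa\min(1,R^{-1})+C\min(1,R^{-2}).
\end{equation}
Put $\varepsilon=(\log n)^{-1/2}$. The matrix $\Sigma=\E[X_1X_1^\top]$ has trace one. We distinguish three cases.

If the smallest eigenvalue of $\Sigma$ is at least $\varepsilon$, then $Q\sin^2(\cdot-b)\ge\varepsilon$ for all $b$. Inequality \eqref{eq:sin}, Proposition \ref{prop:D} and Lemma \ref{lem:tilt} give $\E\,d_W\le C/(\varepsilon\sqrt n)$.

If $|\E X_1|^2\ge\varepsilon$, Chebyshev's inequality gives $\P(R\le n\sqrt\varepsilon/2)\le4/(n\varepsilon)$. Then \eqref{eq:min} gives $\E\,d_W\le C/(n\varepsilon)$.

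Otherwise, a leading unit eigenvector $u$ of $\Sigma$ has $\Var(u\cdot X_1)\ge1-2\varepsilon$. The Berry--Esseen theorem for $\sum_iu\cdot X_i$ yields
\[ \P(R\le r)\le\frac{2r}{\sqrt{2\pi n(1-2\varepsilon)}}+\frac C{\sqrt n}. \]
Using this for $r\le\sqrt n$ and the trivial bound for larger $r$, we obtain
\begin{align*}
\E\min(1,R^{-1})&=\int_1^\infty\P(R\le r)\,\frac{dr}{r^2}\le\frac{\log n}{\sqrt{2\pi n(1-2\varepsilon)}}+\frac C{\sqrt n},\\
\E\min(1,R^{-2})&=2\int_1^\infty\P(R\le r)\,\frac{dr}{r^3}\le\frac C{\sqrt n}.
\end{align*}
We insert these in \eqref{eq:min}. Since $\varepsilon\log n=\varepsilon^{-1}=\sqrt{\log n}$, the stated bound holds in all three cases.
\end{proof}

\begin{remark}
Fix $Q$ with a mean vector that is non-zero and not parallel to $v$, for instance $VM(\theta_0,\kappa)$ with $\theta_0\notin\{0,\pi\}$ and the prior $VM(0,\kappa^*)$. By \eqref{eq:two} and the law of large numbers, $d_W(\Pi_n,\Pi_n^v)$ is almost surely of exact order $n^{-1}$. So the power of $n$ in \eqref{eq:lewis} cannot be improved, even when the model is correct.
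\end{remark}

\section{Discussion}

The dependence of \eqref{eq:lewis} on the data cannot be removed by a sharper use of Stein's method, or by changing to another regular model. If a guarantee is to hold for every i.i.d.\ source, the best order on a closed manifold is $n^{-1/2}$, and the von Mises model misses it by exactly a logarithm. These are worst-case statements. The extremal laws may depend on $n$ and need not belong to the model, and the constants depend on the concentration of $f$.

Two questions remain. In the boundary case of Theorem \ref{thm:circle}, where b) applies but c) does not, we have exhibited the orders $n^{-1/2}\log n$ and $n^{-1/4}$. We have not determined which other orders occur. It would also be interesting to find the analogues of the antipodal criterion and of the exponent $1/4$ for rotationally symmetric models on higher-dimensional spheres, where Proposition \ref{prop:D} is still available.

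\end{document}
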